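# Basis Theorems Hold on a Cone Exactly over σ-Compact Background Knowledge

Claude

*Autonomous unpublished manuscript*

If a computer can test a theory, must a computer be able to derive its predictions? Kelly [8] observed that the basis theorems of recursion theory answer this question for theories that specify the entire data stream. The answer is yes when the data are binary and no when they are arbitrary natural numbers (see also [9]). He asked what the scientist's background knowledge, an arbitrary set $K$ of possible data streams, must be like for the positive answer to hold.

This paper answers the relativized form of that question. The positive answer holds for all sufficiently strong oracles if and only if $K$ is σ-compact, that is, a countable union of compact sets. Moreover, there is no intermediate case. If $K$ is not σ-compact, there are arbitrarily strong oracles $z$ such that every set hyperarithmetic in $z$ is computable from $z$ and the predictions of some theory that $z$ can test. These are theorems of ZFC, and no definability assumption is made about $K$.

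The positive direction is familiar, and Brattka, de Brecht and Pauly [1] give related uniform results for computable σ-compact spaces. For analytic $K$, the converse follows from Hurewicz's theorem [7, 21.18], which finds a relatively closed copy of $\omega^\omega$ in $K$. But Hurewicz's theorem fails for arbitrary sets. A set that is not σ-compact may have no uncountable Borel subset, and then there is nowhere to embed the classical counterexamples.

I replace the embedding by a fixed-point theorem for an infinite version of Kelly's feathers. Its proof combines two earlier ideas. From Kumabe–Slaman forcing comes the idea of building a generic functional while controlling its values on one given sequence [15], [4, Lemma 3.7]. The way compact sets arise as exceptions comes from Telgársky's theorem on the Menger game and Scheepers' proof of it [16], [14]. The closest recursion-theoretic result is the Shore–Slaman join theorem [15], which makes a given sequence look like an iterated jump relative to some oracle. Here the oracle must also single the sequence out from the rest of $K$. Lutz [11] relates join theorems to a different descriptive dichotomy.

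The characterization extends to the low and hyperimmune-free basis theorems. It yields a converse to the closed graph theorem for separable metrizable spaces. The method also shows that Menger's conjecture for subsets of $2^\omega$, which is false as stated, is true when the finite subfamilies are selected by a Borel function. Finally, for coanalytic $K$, testable theories are hyperarithmetic relative to all sufficiently strong oracles just in case $K$ is Borel.

## 1. Complete Hypotheses, Oracles, and Background Knowledge

As in [8], ***background knowledge*** is a set $K\subseteq\omega^\omega$, and a ***complete hypothesis*** is a singleton $\{t\}$. We always take $t\in K$. Let $z$ be an oracle. By the Gold–Putnam theorem [8, Theorem 3.1], relativized to $z$, a hypothesis is refutable with certainty over $K$ by a $z$-computable method just in case it agrees on $K$ with a $\Pi^0_1(z)$ set. It is verifiable in the limit by such a method just in case it agrees on $K$ with a $\Sigma^0_2(z)$ set. Since a $\Sigma^0_2(z)$ set is a union of $\Pi^0_1(z)$ sets, the two conditions coincide for complete hypotheses.

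> $t$ ***is $z$-testable over*** $K$ $\iff$ $P\cap K=\{t\}$ for some $\Pi^0_1(z)$ set $P$.

A statement holds ***on a cone*** if there is an $a$ such that it holds for all $z\ge_T a$.

> $K$ ***has the basis property*** $\iff$ on a cone of $z$, every $t$ that is $z$-testable over $K$ is computable from $z$.

This is the relativized form of Kelly's Theorems 4.2.1 and 4.2.2. Both oracles are needed to obtain a structural question. Without $a$, the answer is not a topological property of $K$: over $K=\{t\}$ it depends on whether $t$ happens to be computable. If we allowed $a$ but considered only computable methods, every $K$ would qualify, since one oracle computes the countably many sequences that such methods test.

The map $t\mapsto 0^{t(0)}10^{t(1)}1\cdots$ embeds $\omega^\omega$ in $2^\omega$, and both it and its inverse are computable. It preserves Turing degrees, testability, σ-compactness, and the properties of being Borel, analytic or coanalytic. So in proofs we assume $K\subseteq2^\omega$.

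Write $\omega^*$ for the set of finite sequences of numbers, $\omega_1^z$ for the least ordinal not computable from $z$, and $\mathcal O^z$ for the hyperjump of $z$. For $\alpha<\omega_1^z$, the degree of the iterated jump $z^{(\alpha)}$ is independent of the notation for $\alpha$. A set is hyperarithmetic in $z$ if some such jump computes it. We use two classical facts.

**Fact 1.1** ([13, Chapter II]): Let $\alpha<\omega_1^a$. There is a Borel map $J$ such that, for every $x$, $J(x)$ is the unique path through an $(a\oplus x)$-computable subtree of $\omega^*$, and
$$J(x)\oplus a\oplus x\equiv_T(a\oplus x)^{(\alpha)}.$$

To obtain $J$, pair the iterated jump, which is uniformly a $\Pi^0_2$ singleton, with the least Skolem function for its definition.

**Fact 1.2** (jump inversion, relativized; [12], and see [4, Corollary 2.6]): Let $1\le\alpha<\omega_1^w$. For every $t$ there is a $y$ such that
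$$(w\oplus y)^{(\alpha)}\equiv_T w^{(\alpha)}\oplus y\equiv_T w^{(\alpha)}\oplus t.$$
For every $w$ and $t$ there is also a $y$ such that $\mathcal O^{w\oplus y}\equiv_T\mathcal O^w\oplus y\equiv_T\mathcal O^w\oplus t$.

## 2. Characterization of the Basis Property

**Theorem 2.1:** Let $K\subseteq\omega^\omega$ be arbitrary.

(a) If $K$ is σ-compact, then $K$ has the basis property.

(b) If $K$ is not σ-compact, then for every $a$ there is a $z\ge_T a$ such that each set hyperarithmetic in $z$ is computable from $t\oplus z$ for some $t$ that is $z$-testable over $K$.

Part (b) is the best possible general bound. If $K$ is $\Sigma^1_1(z)$, every $z$-testable sequence is a $\Sigma^1_1(z)$ singleton, and hence is hyperarithmetic in $z$.

If the oracle may depend on the level, each level is attained exactly.

**Theorem 2.2:** Suppose that $K\subseteq\omega^\omega$ is not σ-compact, and let $1\le\alpha<\omega_1^a$. Then there are $z\ge_T a$ and $t$ such that $t$ is $z$-testable over $K$ and $t\oplus z\equiv_T z^{(\alpha)}$.

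For example, the knowledge that only finitely many kinds of event will occur is σ-compact. So is the knowledge that a binary sequence is Martin-Löf random. The weaker knowledge that it has a limiting relative frequency is $\boldsymbol\Pi^0_3$-complete [10], so it falls under (b).

**Proof of Theorem 2.1(a):** Write $K=\bigcup_n C_n$ with each $C_n$ compact, and let $a$ compute binary trees for these sets. Suppose that $z\ge_T a$ and $P\cap K=\{t\}$, where $P$ is $\Pi^0_1(z)$. Then $P\cap C_n=\{t\}$ for some $n$. So $t$ is the unique path through a $z$-computable binary tree, and $t\le_T z$. ■

Theorem 2.2 is proved in Section 4, and Theorem 2.1(b) in Section 5.

## 3. Feathers and Fixed Points

Let $Q\subseteq2^\omega$ be nonempty. Think of its members as data streams that background knowledge excludes. A ***feather on*** $Q$ is a pair $G=(s,c)$, where $s:\omega^*\to Q$ and $c:\omega^*\to\omega$. Call $s(u)$ the ***shaft*** and $c(u)$ the ***label*** at the node $u$.

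For $x\ne y$, let $\Delta(x,y)$ be the first position at which $x$ and $y$ differ. The ***route*** of $x\in2^\omega$ begins at $u_0=\langle\rangle$. At each node, $x$ follows the shaft until it departs from it, and the position of departure determines the next node:
$$u_{n+1}=u_n{}^\frown\Delta(x,s(u_n)),\qquad G[x](n)=c(u_{n+1}).$$
If $x=s(u_n)$, the route stops. Thus $G[x]$ is a possibly finite sequence, computed uniformly from $G\oplus x$. It is infinite whenever $x\notin Q$.

Let $X_Q$ be the space of feathers on $Q$, with the product topology in which both $Q$ and $\omega$ are *discrete*. It is completely metrizable, though it need not be separable. A ***condition on*** $Q$ is a finite partial assignment of shafts from $Q$ and of labels. The sets $[p]$ of feathers extending conditions $p$ form a base for $X_Q$. A set of conditions is ***dense*** if every condition has an extension in it.

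When used as an oracle, a feather is a point of the Polish space $(2^\omega)^{\omega^*}\times\omega^{\omega^*}$. The inclusion of $X_Q$ in this space is continuous. In any topological space, the sets with the Baire property form a σ-algebra closed under the Souslin operation [7, 29.14]. So Borel functions of $G$, and also the function $G\mapsto\mathcal O^{a\oplus G}$, are Baire measurable on $X_Q$.

**Lemma 3.1:** Let $F:X_Q\to\omega^\omega$ be Baire measurable and let $Y\subseteq X_Q$ be comeager. There are dense sets $D_n$ of conditions and functions $f_n:D_n\to\omega$ such that:

(a) each member of $D_n$ assigns a shaft and a label to the $n$th node in a fixed listing of $\omega^*$;

(b) if $G$ extends $q_n\in D_n$ for each $n$, then $G\in Y$ and $F(G)(n)=f_n(q_n)$ for each $n$.

**Proof:** Choose open sets $U_{n,m}$ that differ from $\{G:F(G)(n)=m\}$ by meager sets. Choose dense open sets $O_n$ whose intersection is contained in $Y$ and misses all these differences. By the Baire category theorem, $\bigcup_m U_{n,m}$ is dense for each $n$. Let $D_n$ consist of the conditions $q$ that satisfy (a) and have $[q]\subseteq O_n\cap U_{n,m}$ for some $m$. Let $f_n(q)$ be such an $m$. ■

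A node $u$ is ***free in*** $p$ if $p$ assigns no shaft to $u$ and assigns nothing to any proper extension of $u$. The next lemma says that, for $t$ outside a σ-compact set, we can meet a dense set while leaving the next label on the route of $t$ undecided.

**Lemma 3.2:** Let $D_0,D_1,\dots$ be dense sets of conditions on $Q$. There are a nonempty countable $Q_0\subseteq Q$ and a σ-compact $S\subseteq2^\omega\setminus Q$ with the following property. Suppose that $t\notin S\cup Q$, that $p$ is a condition on $Q_0$, that $u$ is free in $p$, and that $n\in\omega$. Then $p$ has an extension $q\in D_n$, also on $Q_0$, such that:

(a) $q$ assigns a shaft $x$ to $u$, and $k=\Delta(t,x)$ is at least $n$;

(b) $q$ assigns nothing to $u^\frown k$ or to any of its extensions.

**Proof:** Fix a condition $p$ on $Q$, a node $u$ free in $p$, and $n$. For each $x\in Q$, choose $q_x\in D_n$ that extends $p$ and assigns the shaft $x$ to $u$. Since $q_x$ is finite, there is an $m_x\ge n$ such that, for every $k\ge m_x$, $q_x$ assigns nothing at or above $u^\frown k$.

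Let $U(p,u,n)$ be the union of the cylinders $[x|m_x]$ for $x\in Q$. This is an open set containing $Q$. There are only countably many cylinders, so we can select countably many $x$ whose cylinders have the same union.

By closing off in $\omega$ steps, find a nonempty countable $Q_0\subseteq Q$ such that, whenever $p$ is on $Q_0$, all the selected conditions $q_x$ are on $Q_0$. Let $S$ be the union of the countably many compact sets $2^\omega\setminus U(p,u,n)$ with $p$ on $Q_0$.

Now let $t,p,u,n$ be as in the statement. Then $t\in[x|m_x]$ for some selected $x$. Since $t\notin Q$, the number $\Delta(t,x)$ is defined, and it is at least $m_x$. Take $q=q_x$. ■

**Theorem 3.3:** Let $F:X_Q\to\omega^\omega$ be Baire measurable and let $Y\subseteq X_Q$ be comeager. There is a σ-compact $S\subseteq2^\omega\setminus Q$ such that, for every $t\notin S\cup Q$, some $G\in Y$ satisfies
$$G[t]=F(G).$$

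**Proof:** Take $D_n,f_n$ from Lemma 3.1 and $Q_0,S$ from Lemma 3.2. Let $t\notin S\cup Q$. Start with the empty condition $p_0$ and with $u_0=\langle\rangle$.

At stage $n$ we have a condition $p_n$ on $Q_0$ in which $u_n$ is free. Apply Lemma 3.2 to obtain $q_n\in D_n$ and $k\ge n$, and put $u_{n+1}=u_n{}^\frown k$. We may now give $u_{n+1}$ any label we please, and $u_{n+1}$ will be free in the resulting condition $p_{n+1}$. Give it the label $f_n(q_n)$.

The union $G$ of the conditions is a feather, and the route of $t$ is $u_0,u_1,\dots$. By Lemma 3.1, $G\in Y$ and $G[t](n)=f_n(q_n)=F(G)(n)$. ■

Call the recursion in this proof the ***basic construction***. We will run it twice more with other labels.

When $Q=2^\omega\setminus K$, the exceptional set $S$ is a σ-compact *subset of $K$*. If $K$ is not σ-compact, then $S\ne K$, so the theorem applies to some $t\in K$. This is why no definability assumption is needed.

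## 4. Testable Hypotheses of Prescribed Degree

**Lemma 4.1:** Let $t\in K$, and let $G\le_T z$ be a feather whose shafts lie outside $K$. Suppose that $G[t]$ is the unique path through a $z$-computable tree $T$, and that $t\le_T G[t]\oplus z$. Then $t$ is $z$-testable over $K$.

**Proof:** Let $\Psi$ be a Turing functional with $\Psi(G[t]\oplus z)=t$. On data $x$, compute longer and longer segments of $G[x]$. Reject $x$ if one of them lies outside $T$. Also reject $x$ if $\Psi$, using $z$ and such a segment, returns a value that disagrees with $x$. The sequences never rejected form a $\Pi^0_1(z)$ set containing $t$.

Suppose that $x\in K$ is never rejected. Then $G[x]$ is an infinite path through $T$. So $G[x]=G[t]$, and $x=\Psi(G[t]\oplus z)=t$. ■

**Proof of Theorem 2.2:** Apply Theorem 3.3 to $Q=2^\omega\setminus K$ and the map $J$ of Fact 1.1. We obtain $t\in K$ and a feather $G$ with $G[t]=J(G)$. Put $w=a\oplus G$, so that $G[t]\oplus w\equiv_T w^{(\alpha)}$.

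Choose $y$ for $w$ and $t$ by Fact 1.2, and put $z=w\oplus y$. Then
$$t\le_T w^{(\alpha)}\oplus y\equiv_T G[t]\oplus z,$$
so $t$ is $z$-testable by Lemma 4.1. Since $t\oplus z$ also computes $G[t]$, we have
$$t\oplus z\equiv_T w^{(\alpha)}\oplus y\equiv_T z^{(\alpha)}.\qquad ■$$

Together with Theorem 2.1(a), this proves that the basis property is equivalent to σ-compactness.

## 5. All Hyperarithmetic Levels at Once

It is not enough to join the oracles supplied by Theorem 2.2, because a later oracle may compute the earlier hypotheses. The proof of Theorem 2.1(b) divides according to the following property.

> $K\subseteq2^\omega$ ***is shielded*** $\iff$ for every countable $Q\subseteq2^\omega\setminus K$, some σ-compact superset of $K$ is disjoint from $Q$.

Sets with the Hurewicz covering property are shielded, and they need not be σ-compact [6]. So both cases below occur.

### 5.1: Shielded Background Knowledge

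In this case, a single hypothesis suffices.

**Proposition 5.1:** Suppose that $K$ is shielded but not σ-compact. For every $a$ there are $z\ge_T a$ and a $z$-testable $t$ such that $\mathcal O^z\le_T t\oplus z$.

**Proof:** Let $Q=2^\omega\setminus K$ and $F(G)=\mathcal O^{a\oplus G}$. Take $D_n,f_n,Q_0,S$ as in Section 3, and choose $t\in K\setminus S$. Since $K$ is shielded, it is covered by compact sets $C_0\subseteq C_1\subseteq\cdots$ disjoint from $Q_0$.

Run the basic construction, giving $u_{n+1}$ the positive label $f_n(q_n)+1$. At the end of stage $n$, extend the condition further as follows.

Let $V$ consist of all initial segments of nodes mentioned in the condition, except $u_{n+1}$ itself. Since $u_{n+1}$ is free, $V$ is a finite tree containing no extension of $u_{n+1}$. Assign shafts from $Q_0$ to the nodes of $V$ that lack them. For $v\in V$, the shaft $s(v)$ lies outside the closed set $C_n$, so $\Delta(x,s(v))$ takes only finitely many values $k$ as $x$ ranges over $C_n$. For each such $k$ with $v^\frown k\notin V\cup\{u_{n+1}\}$, give the unlabelled node $v^\frown k$ the label $0$.

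The result is a condition on $Q_0$ in which $u_{n+1}$ is still free, so the construction can continue. The route of each $x\in C_n$ now leaves $V$ either at $u_{n+1}$ or at a node labelled $0$.

Let $G$ be the resulting feather and put $z=a\oplus G$. Reject $x$ when a $0$ appears in $G[x]$. Then $t$ is never rejected. Suppose that $x\in K$ is never rejected. For all large $n$ we have $x\in C_n$, so the route of $x$ passes through $u_{n+1}=u_n{}^\frown k$, where $k\ge n$. Both $x$ and $t$ therefore agree with $s(u_n)$ below $n$. Hence $x=t$, and $t$ is $z$-testable.

Finally, $G[t](n)=\mathcal O^z(n)+1$ for all $n$. ■

### 5.2: Generic Extensions of an Oracle

When $K$ is not shielded, all shafts can be drawn from one countable set. This lets us strengthen the oracle generically, so that earlier hypotheses remain hard.

Let $\alpha<\omega_1^w$ be a limit ordinal. A function $g$ from a computable index set to $\omega$ is ***$\alpha$-generic over*** $w$ if it extends a member of every dense set of finite partial functions that is computable from some $w^{(\beta)}$ with $\beta<\alpha$. This property survives finite changes to $g$. We need three standard properties of Cohen forcing (see [12] and [13, Chapter IV]).

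**(G1)** If $g$ is $\alpha$-generic over $w$ and $\beta<\alpha$, then $(w\oplus g)^{(\beta)}\le_T w^{(\alpha)}\oplus g$.

**(G2)** If $g$ is $\alpha$-generic over $w$ and $h$ is $\alpha$-generic over $w\oplus g$, then $g\oplus h$ is $\alpha$-generic over $w$.

**(G3)** For each $t$ there is a $y$, $\alpha$-generic over $w$, with $t\le_T w^{(\alpha)}\oplus y$.

For (G1), search along $g$ for a condition deciding the question at hand, using $w^{(\alpha)}$ to compute the forcing relation. For (G2), if $D$ is a relevant dense set of pairs, the genericity of $g$ makes $\{\tau:\exists\sigma\subset g\ (\sigma,\tau)\in D\}$ dense, and $h$ meets this set. For (G3), use $w^{(\alpha)}$ to list the dense sets, and alternate between meeting the next one and appending a digit of $t$.

Define the analytic set
$$B(w,\alpha)=\{z: z\equiv_T w\oplus g\text{ for some }g\text{ that is }\alpha\text{-generic over }w\}.$$
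By (G2), if $w'\in B(w,\alpha)$ and $\alpha'$ is a limit ordinal with $\alpha\le\alpha'<\omega_1^{w'}$, then
$$B(w',\alpha')\subseteq B(w,\alpha).\tag{1}$$

The next two lemmas adapt familiar amalgamation and overspill arguments.

**Lemma 5.2:** Let $\alpha_0\le\alpha_1\le\cdots$ be limit ordinals. Suppose that $\alpha_n<\omega_1^{w_n}$ and $w_{n+1}\in B(w_n,\alpha_n)$ for all $n$. Then $\bigcap_n B(w_n,\alpha_n)\ne\varnothing$.

**Proof:** Write $w_{n+1}\equiv_T w_n\oplus g_n$, with $g_n$ $\alpha_n$-generic over $w_n$. It suffices to find finite variants $h_m$ of the $g_m$ such that each tail $\bigoplus_{m\ge n}h_m$ is $\alpha_n$-generic over $w_n$. For then $w_0\oplus\bigoplus_m h_m$ lies in the intersection.

There are countably many requirements, each asking that some tail meet some dense set. At each step we have fixed finitely many columns $h_0,\dots,h_{r-1}$ and prescribed finitely many values in later columns. Suppose that the next requirement asks the $n$th tail to meet $D$.

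First fix at least one more column, and continue until $r>n$ and all prescribed values lie in fixed columns. In doing so, use finite variants that respect those values. By (G2), $h_n\oplus\cdots\oplus h_{r-1}$ is $\alpha_n$-generic over $w_n$. The restrictions of members of $D$ to these columns form a dense set computable from the jump of $D$. So some member of $D$ agrees with the fixed columns. Prescribe its remaining values. ■

**Lemma 5.3:** Let $\langle B_\gamma:\gamma<\omega_1\rangle$ be a decreasing sequence of nonempty analytic subsets of $\omega^\omega$. Some $z$ belongs to $B_\gamma$ for every $\gamma<\omega_1^z$.

**Proof:** Choose $z_\xi\in B_\xi$ for each $\xi<\omega_1$. Let $M$ be a countable elementary submodel of a sufficiently large $H(\theta)$ containing both sequences, and put $\delta=M\cap\omega_1$. Order the uncountable subsets of $\omega_1$ by inclusion. Choose such sets $A_0\supseteq A_1\supseteq\cdots$, each in $M$, so that the sequence enters every dense open family belonging to $M$.

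Every function from $\omega_1$ to $\omega$ in $M$ is constant on some $A_n$. Let $z(k)$ be the value so obtained from $\xi\mapsto z_\xi(k)$. Then:

> $(*)$ If $E\in M$ is analytic and, for some $n$, $z_\xi\in E$ for all but countably many $\xi\in A_n$, then $z\in E$.

Indeed, a later $A_m$ omits the exceptions. Represent $E$ as the projection of a tree in $M$, and choose witnesses for the $z_\xi$ by a function in $M$. Each coordinate of the witnesses stabilizes, and the stabilized values form a witness for $z$.

By $(*)$, $z\in B_\gamma$ for all $\gamma<\delta$. It remains to show that $\omega_1^z\le\delta$.

Let $x\mapsto T(x)$ be a primitive recursive assignment of trees. Let $\rho_\xi(\sigma)$ be the rank of $\sigma$ in $T(z_\xi)$, taken to be $-1$ off the tree and $\infty$ on an infinite path. Call $\sigma$ *high on* an uncountable set $A$ if, for each $\beta<\omega_1$, only countably many $\xi\in A$ have $\rho_\xi(\sigma)\le\beta$. Highness passes to uncountable subsets. By density, one of two cases holds for some $n$.

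*Case 1: the ranks $\rho_\xi(\langle\rangle)$, for $\xi\in A_n$, have a countable bound.* By elementarity there is a bound $\beta<\delta$. Having rank at most $\beta$ is a Borel property, so by $(*)$, $T(z)$ has rank at most $\beta$.

*Case 2: $\langle\rangle$ is high on $A_n$.* Whenever $\sigma$ is high on $A$, some $\sigma^\frown k$ is high on an uncountable subset of $A$. To see this, choose distinct $\xi_\eta\in A$ and numbers $k_\eta$, for $\eta<\omega_1$, with $\rho_{\xi_\eta}(\sigma^\frown k_\eta)\ge\eta$. Then thin out to make $k_\eta$ constant. By density, we obtain an infinite sequence each of whose initial segments is high on some $A_m$. By $(*)$, this sequence is a path through $T(z)$.

So every well-founded tree primitive recursive in $z$ has rank below $\delta$, and $\omega_1^z\le\delta$. ■

### 5.3: Unshielded Background Knowledge

**Proof of Theorem 2.1(b):** Since $\mathcal O^z$ computes every set hyperarithmetic in $z$, Proposition 5.1 handles shielded $K$. So fix a countable $Q\subseteq2^\omega\setminus K$ such that no σ-compact set disjoint from $Q$ contains $K$.

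The set $Q$ is infinite, because the complement of a finite set is σ-compact. Strengthen $a$ so that it computes a one-to-one enumeration of $Q$. Listing labels and indices of shafts identifies $X_Q$ homeomorphically with $\omega^\omega$. If $G$ corresponds to $g$, then $G\le_T a\oplus g$.

*Claim: If $w\ge_T a$ and $\alpha<\omega_1^w$ is a limit ordinal, there are $w'\in B(w,\alpha)$ and a $w'$-testable $t$ such that $w^{(\alpha)}\le_T t\oplus w'$.*

Take $J$ from Fact 1.1, with $w$ in place of $a$. Apply Theorem 3.3 to the function $g\mapsto J(g)$ and the comeager set of $g$ that are $\alpha$-generic over $w$. By the choice of $Q$, some $t\in K$ lies outside $S$. So $G[t]=J(g)$ for some such $g$.

By (G3), choose $y$ that is $\alpha$-generic over $w\oplus g$ and satisfies $t\le_T(w\oplus g)^{(\alpha)}\oplus y$. Put $w'=w\oplus g\oplus y$. Then $w'\in B(w,\alpha)$ by (G2), and $t$ is $w'$-testable by Lemma 4.1. Also, $t\oplus w'$ computes $J(g)$ and hence $w^{(\alpha)}$. This proves the claim.

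Now put $\alpha_\gamma=\omega\cdot(1+\gamma)$. We construct oracles $w_\gamma$ with $\alpha_\gamma<\omega_1^{w_\gamma}$. Writing $B_\gamma=B(w_\gamma,\alpha_\gamma)$, we maintain that $w_\delta\in B_\gamma$ whenever $\gamma<\delta$. By (1), the sets $B_\gamma$ then decrease.

Start with $w_0=a$. Given $w_\gamma$, apply the claim with $\alpha_\gamma$ to obtain $w_{\gamma+1}$ and $t_\gamma$. Note that $\alpha_{\gamma+1}=\alpha_\gamma+\omega<\omega_1^{w_{\gamma+1}}$. At a countable limit $\delta$, apply Lemma 5.2 along a cofinal sequence to obtain $z\in\bigcap_{\gamma<\delta}B_\gamma$. If $\omega_1^z\le\alpha_\delta$, stop. Otherwise put $w_\delta=z$ and continue.

If the recursion runs through all countable ordinals, take $z$ from Lemma 5.3 and put $\delta=\omega_1^z$. Either way, we have a countable limit ordinal $\delta$ and an oracle $z\ge_T a$ such that
$$z\in\bigcap_{\gamma<\delta}B_\gamma\qquad\text{and}\qquad\omega_1^z\le\alpha_\delta.$$

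Let $\beta<\omega_1^z$, and choose $\gamma<\delta$ with $\beta<\alpha_\gamma$. Since $z\in B_{\gamma+1}$, $z$ computes $w_{\gamma+1}$, so $t_\gamma$ is $z$-testable. Since $z\in B_\gamma$, (G1) gives
$$z^{(\beta)}\le_T w_\gamma^{(\alpha_\gamma)}\oplus z\le_T t_\gamma\oplus z.\qquad ■$$

## 6. Some Applications

### 6.1: Other Basis Theorems

Basis theorems of quite different strengths place the same demand on background knowledge. Clause (e) below concerns what a *vigilant* method, in Kelly's sense, must notice: whether the data are still consistent with the hypothesis.

**Corollary 6.1:** For any $K\subseteq\omega^\omega$, the following are equivalent. Each of (b)–(e) is asserted on a cone of $z$, for every $\Pi^0_1(z)$ set $P$ that meets $K$.

(a) $K$ is σ-compact.

(b) Some $t\in P\cap K$ has $(t\oplus z)'\le_T z'$.

(c) For some $t\in P\cap K$, each function computable from $t\oplus z$ is dominated by one computable from $z$.

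(d) Some $t\in P\cap K$ is arithmetic in $z$.

(e) The set of finite data sequences with extensions in $P\cap K$ is arithmetic in $z$.

**Proof:** Suppose that $K=\bigcup_n C_n$ with each $C_n$ compact, and let $z$ compute their trees uniformly. The Jockusch–Soare basis theorems [5], applied to a nonempty $P\cap C_n$, give (b), (c) and (d). By compactness, the set in (e) is $\Sigma^0_2(z)$.

If $K$ is not σ-compact, Theorem 2.2 gives arbitrarily strong $z$ with $P\cap K=\{t\}$ and $t\oplus z\equiv_T z^{(\omega)}$. This violates each of (b)–(e). ■

### 6.2: Closed Graphs

**Theorem 6.2:** A separable metrizable space $Y$ is σ-compact if and only if every function with closed graph from a separable metrizable space into $Y$ is Borel.

**Proof:** $\Rightarrow$ If $f$ has a closed graph, preimages of compact sets are closed. So preimages of closed subsets of $Y$ are $F_\sigma$.

$\Leftarrow$ Suppose that $Y$ is not σ-compact. Let $\pi$ map $2^\omega$ continuously onto a metrizable compactification of $Y$. Then $K=\pi^{-1}(Y)$ is not σ-compact. Let $\mathcal T$ be the space of binary trees $T$ with exactly one path $t_T$ in $K$, and put $f(T)=\pi(t_T)$.

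Suppose that $T_n\to T$ in $\mathcal T$ and $f(T_n)\to y\in Y$. Each cluster point $x$ of the $t_{T_n}$ is a path through $T$ with $\pi(x)=y$. So $x\in K$, and $x=t_T$. This shows that $f$ has a closed graph, and that $t_T$ depends continuously on $(T,f(T))$.

If $f$ were Borel, then $T\mapsto t_T$ would be Borel, and would extend to a Borel map on all binary trees [7, 12.2]. There would then be $a$ and $\alpha<\omega_1^a$ with $t_T\le_T(a\oplus T)^{(\alpha)}$ for all $T\in\mathcal T$. This contradicts Theorem 2.2 at level $\alpha+1$. ■

### 6.3: Menger's Conjecture with Borel Selections

A ***sequence of covers*** of $K\subseteq2^\omega$ is an array $A=(\sigma_{n,k})$ of binary strings such that $K\subseteq\bigcup_k[\sigma_{n,k}]$ for each $n$. The set $K$ has ***Menger's property*** if, for each such array, some $h\in\omega^\omega$ satisfies
$$K\subseteq\bigcup_n\ \bigcup_{k\le h(n)}[\sigma_{n,k}].\tag{2}$$
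Menger conjectured that this property implies σ-compactness. Fremlin and Miller [2] refuted the conjecture in ZFC. Telgársky [16] proved it when $h(n)$ can be chosen by looking only at rows $0,\dots,n$. The next result lets the selection depend on the whole array.

**Theorem 6.3:** A set $K\subseteq2^\omega$ is σ-compact if and only if some Borel function assigns to each sequence of covers of $K$ an $h$ satisfying (2).

**Proof:** $\Rightarrow$ Let $h(n)$ be least such that the entries of row $n$ up to $h(n)$ cover the $n$th compact piece of $K$.

$\Leftarrow$ Suppose that $K$ is not σ-compact but has such a Borel function. Given a feather $G$ on $2^\omega\setminus K$, let row $n$ of $A_G$ list, in order, the strings $\sigma$ within which the first $n+1$ departures from shafts occur. Each such $\sigma$ determines a value $v_n(\sigma)$ of $G[x](n)$ for all $x$ extending $\sigma$. The array $A_G$ is a sequence of covers of $K$. Let $h_G$ be the selection assigned to it, and put
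$$F(G)(n)=1+\max\{v_n(\sigma_{n,k}):k\le h_G(n)\}.$$
The function $F$ is Borel, so Theorem 3.3 gives $t\in K$ and $G$ with $G[t]=F(G)$. This $t$ extends none of the selected strings, contrary to (2). ■

### 6.4: Coanalytic Background Knowledge

When are testable hypotheses at least hyperarithmetic in the oracle? On a cone, it suffices that $K$ be analytic. This is not necessary. If $K$ is a Bernstein set, a closed set that meets $K$ only once is countable, and members of countable $\Pi^0_1(z)$ sets are hyperarithmetic in $z$.

For coanalytic $K$ there is an exact answer. We cannot assume that a non-Borel coanalytic set is complete, since that assertion implies the existence of $0^\#$ [3]. The basic construction makes the assumption unnecessary.

**Theorem 6.4:** Let $K\subseteq\omega^\omega$ be coanalytic.

(a) If $K$ is Borel then, on a cone of $z$, every $z$-testable $t$ is hyperarithmetic in $z$.

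(b) Otherwise, for every $a$ there are $z\ge_T a$ and a $z$-testable $t$ with $t\oplus z\equiv_T\mathcal O^z$.

**Proof:** Part (a) was noted in Section 2. For (b), strengthen $a$ so that it computes an assignment $x\mapsto T_x$ of trees, with $x\in K$ just in case $T_x$ is well-founded. Let $Q=2^\omega\setminus K$ and $F(G)=\mathcal O^{a\oplus G}$. Take $D_n,f_n,Q_0,S$ as in Section 3, and enumerate the conditions on $Q_0$ as $q^0,q^1,\dots$.

Let $C$ be the set of triples $(G,h,r)$ such that, for all $n$,
$$q^{r(n)}\in D_n,\qquad G\text{ extends }q^{r(n)},\qquad h(n)=f_n(q^{r(n)}).$$
This set is closed in the usual Polish topology. By Lemma 3.1, each of its members has $h=\mathcal O^{a\oplus G}$.

Let each $b\in\omega^\omega$ code a closed set $C_b$ of triples by listing basic open sets whose union is the complement. The graph of the hyperjump is $\Pi^1_1$. So the statement that every $(G,h,r)\in C_b$ has $h=\mathcal O^{a\oplus G}$ is a $\Pi^1_1(a)$ property of $b$. Fix an $a$-computable assignment $b\mapsto W_b$ of trees such that $W_b$ is well-founded just in case this statement holds. Choose $b_0$ with $C_{b_0}=C$.

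The ranks of the $T_x$ are bounded on the Borel set $S\subseteq K$, by the boundedness theorem. They are unbounded on $K$, since $K$ is not Borel. So choose $t\in K\setminus S$ such that $T_t$ has rank at least that of $W_{b_0}$, and let $e_0\in\omega^\omega$ code a strictly monotone map from $W_{b_0}$ into $T_t$.

Run the basic construction for $t$. At stage $n$, if $q_n=q^i$, use the label $\langle f_n(q_n),i,b_0(n),e_0(n)\rangle$. Let $G$ be the resulting feather and put $w=a\oplus G$. By Fact 1.2, choose $y$ such that, for $z=w\oplus y$,
$$\mathcal O^z\equiv_T\mathcal O^w\oplus y\equiv_T\mathcal O^w\oplus t.$$
Fix $\Psi$ with $\Psi(\mathcal O^w\oplus y)=t$.

On data $x$, read $G[x]$ as a quadruple $(h,r,b,e)$ of sequences. Reject $x$ if $(G,h,r)\notin C_b$, or if $e$ fails to map $W_b$ strictly monotonically into $T_x$, or if $\Psi(h\oplus y)$ returns a value that disagrees with $x$. Each failure can be detected by $z$ from finitely much data, and $t$ is never rejected.

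Suppose that $x\in K$ is never rejected. Since $T_x$ is well-founded, so is $W_b$. Hence $h=\mathcal O^w$, and $x=t$. So $t$ is $z$-testable. Finally, $t\oplus z$ computes $G[t]$ and hence $\mathcal O^w$, so $t\oplus z\equiv_T\mathcal O^z$. ■

## 7. Conclusion

Relative to all sufficiently strong oracles, the ability to test a complete hypothesis implies the ability to derive its predictions exactly when background knowledge is σ-compact. Over any other background knowledge, there are arbitrarily strong oracles for which the testable hypotheses reach every level of the hyperarithmetic hierarchy. Over coanalytic knowledge, they pass beyond that hierarchy for arbitrarily strong oracles exactly when the knowledge is not Borel.

These results do not classify the sets over which the unrelativized theorem holds, since that depends on more than topology. It also remains to characterize, among arbitrary sets, those over which every testable hypothesis is hyperarithmetic on a cone.

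## References

[1] Brattka, V., M. de Brecht, and A. Pauly, "Closed Choice and a Uniform Low Basis Theorem", *Annals of Pure and Applied Logic*, 163 (2012), pp. 986–1008.

[2] Fremlin, D. H., and A. W. Miller, "On Some Properties of Hurewicz, Menger, and Rothberger", *Fundamenta Mathematicae*, 129 (1988), pp. 17–33.

[3] Harrington, L., "Analytic Determinacy and $0^\#$", *Journal of Symbolic Logic*, 43 (1978), pp. 685–693.

[4] Jananthan, H. R., and S. G. Simpson, "Turing Degrees of Hyperjumps", arXiv:2101.08818.

[5] Jockusch, C. G., and R. I. Soare, "$\Pi^0_1$ Classes and Degrees of Theories", *Transactions of the American Mathematical Society*, 173 (1972), pp. 33–56.

[6] Just, W., A. W. Miller, M. Scheepers, and P. J. Szeptycki, "The Combinatorics of Open Covers II", *Topology and its Applications*, 73 (1996), pp. 241–266.

[7] Kechris, A. S., *Classical Descriptive Set Theory*, New York: Springer (1995).

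[8] Kelly, K. T., "Learning Theory and Descriptive Set Theory", Report CMU-PHIL-27, Carnegie Mellon University (1992).

[9] Kelly, K. T., and O. Schulte, "The Computable Testability of Theories Making Uncomputable Predictions", *Erkenntnis*, 43 (1995), pp. 29–66.

[10] Ki, H., and T. Linton, "Normal Numbers and Subsets of N with Given Densities", *Fundamenta Mathematicae*, 144 (1994), pp. 163–179.

[11] Lutz, P., "The Solecki Dichotomy and the Posner–Robinson Theorem Are Almost Equivalent", arXiv:2301.07259.

[12] MacIntyre, J. M., "Transfinite Extensions of Friedberg's Completeness Criterion", *Journal of Symbolic Logic*, 42 (1977), pp. 1–10.

[13] Sacks, G. E., *Higher Recursion Theory*, Berlin: Springer (1990).

[14] Scheepers, M., "A Direct Proof of a Theorem of Telgársky", *Proceedings of the American Mathematical Society*, 123 (1995), pp. 3483–3485.

[15] Shore, R. A., and T. A. Slaman, "Defining the Turing Jump", *Mathematical Research Letters*, 6 (1999), pp. 711–722.

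[16] Telgársky, R., "On Games of Topsøe", *Mathematica Scandinavica*, 54 (1984), pp. 170–176.
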